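# SHARP MEMORY–RATE TRADE-OFFS FOR A SEQUENTIAL INERTIAL ADMM ON STRONGLY CONVEX MULTI-BLOCK PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much stationary linear inertia can accelerate the sequential complete inertial Bregman ADMM (SCIB-ADMM) of Xia, Zhang and Li. The problems have $l\ge3$ strongly convex blocks, a smooth convex last block with identity constraint matrix, and condition number $\kappa$. The kernels are Euclidean or linearizing, the relaxation factors are bounded and have positive sum, and all parameters are tuned for the worst case. If the inertia comes from a recursion of order $d$ common to the blocks, the optimal number of iterations per digit is $\Theta(\kappa^{(2d+2)/(4d+3)})$. If it uses the last $M$ steps, the optimum is $\Theta((\kappa^2/M)^{1/3}+\sqrt{\kappa\ln\kappa})$. With unrestricted memory it is $\Theta(\sqrt{\kappa\ln\kappa})$. Thus one stored vector per block gives the exponent $4/7$, while no amount of memory gives the two-block order $\sqrt\kappa$.

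**Keywords** Multi-block ADMM, inertial strategy, Bregman distance, lower complexity bounds, linear convergence.

**MSC(2010)** 90C25, 65K05, 30C80.

## 1. Introduction

This paper concerns the multi-block problem

$$\min\ \sum_{i=1}^l f_i(u_i)+g(v)\quad\text{s.t.}\quad Pu+v=r,\tag{1.1}$$

where $P=(P_1,\dots,P_l)$ and $u=(u_1,\dots,u_l)$. Its augmented Lagrangian function is

$$\mathcal L_\beta(u,v,w)=\sum_{i=1}^l f_i(u_i)+g(v)-\langle w,Pu+v-r\rangle+\frac\beta2\|Pu+v-r\|^2 .$$

Speed is measured on the class where the $f_i$ are $\mu$-strongly convex, $g$ is convex with $L_g$-Lipschitz gradient, and $\|P\|\le p$. The condition number is $\kappa=L_gp^2/\mu$.

When $l=1$, the linearized ADMM is a form of the method of Chambolle and Pock [3], which needs $O(\sqrt\kappa)$ iterations per digit. The same holds for any $l$ if the blocks $u_i$ are updated in parallel.

When $l\ge2$ and the blocks are updated sequentially, the ADMM can fail on convex problems [4, 17]. Han and Yuan [6] proved convergence for strongly convex functions and a small penalty. Li, Sun and Toh [9] allowed any penalty for three blocks by adding proximal terms. Hong and Luo [7] obtained a linear rate with a small dual step. The closest rate result is that of Lin, Ma and Zhang [11]. Their penalty is limited by the strong convexity moduli, and the resulting worst-case guarantee is no better than order $\kappa$. Lower bounds are known for deterministic orders in coordinate descent [12, 16] and for the heavy-ball method [5], but they do not apply to the inertial ADMM.

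Recently, Xia, Zhang and Li [15] proposed the SCIB-ADMM, in which the Bregman distance of block $i$ is centred at $u_i^k+\sigma_i(u_i^k-u_i^{k-1})$. They proved convergence of bounded sequences for nonconvex problems under the Kurdyka–Łojasiewicz property. They also observed large savings in experiments, but gave no rate. This raises the question of how much speed can be gained by moving the centres, and at what cost in memory.

The question is answered here for $l\ge3$, with the quadratic kernels and bounded relaxation factors of Assumption 3.1. Each entry below is both an upper and a lower bound, up to constants.

| Inertia in the $u_i$-blocks | Optimal iterations per digit |
|---|---|
| common recursion of fixed order $d$ | $\kappa^{(2d+2)/(4d+3)}$ |
| last $M$ steps | $(\kappa^2/M)^{1/3}+\sqrt{\kappa\ln\kappa}$ |
| any stationary linear rule | $\sqrt{\kappa\ln\kappa}$ |

Firstly, there is a strict hierarchy of exponents $4/7,\ 6/11,\ 8/15,\dots$, and the first needs no more storage than the method of [15]. Secondly, the inertia of [15], and multi-step inertia [10] of any fixed length, cannot beat the exponent $2/3$. Thirdly, the sequential sweep costs a factor $\sqrt{\ln\kappa}$ that no stationary linear inertia removes. The upper bounds allow nonsmooth $f_i$. The lower bounds use only convex quadratics, so they also constrain any rate theorem for the nonconvex class of [15].

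Several tools come from elsewhere. An exponentially averaged proximal centre was used for the nonconvex ADMM by Zhang and Luo [19]. Memory is counted by auxiliary vectors in [18]. Polynomial and frequency-domain descriptions of stationary methods appear in [1, 8]. Conformal mapping of a slit plane is a classical device for gain margins [13], and gain margins were applied to optimization in [14]. Section 4.2 uses a form of Bode's gain–phase relation [2].

Section 2 collects preliminaries. Section 3 describes the method and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Write $\varpi=(u,v,w)$, $\triangle u^k=u^k-u^{k-1}$ and $\mathbb R_+=[0,\infty)$. The block lower triangular part of a matrix $A$, including the diagonal, is $\operatorname{tril}A$. The principal argument is $\operatorname{Arg}$.

**Definition 2.1.** The class $\mathcal P$ consists of the problems (1.1), in all finite dimensions, such that each $f_i$ is proper, lower semicontinuous and $\mu$-strongly convex, $g$ is convex with $L_g$-Lipschitz gradient, and $\|P\|\le p$.

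Each such problem has a unique KKT point $\varpi^*$.

**Definition 2.2.** A method has *time constant* $N\ge1$ if, for every problem in $\mathcal P$ and every $\varpi^0$,

$$\limsup_{k\to\infty}\|\varpi^k-\varpi^*\|^{1/k}\le(1+1/N)^{-1}.$$

The phrase "iterations per digit" refers to the infimum of such $N$. Given $N\ge1$, put

$$\Omega=\{t\in\mathbb C:|1-t|<1+1/N\},\qquad \delta(t)=1+1/N-|1-t|.$$

Call $X$ a *slit function* if it is analytic on $\Omega$, real on the real axis, and omits $(-\infty,0]$. Then $1/X$ is also a slit function. The next lemma records standard consequences of the Schwarz lemma.

**Lemma 2.1.** *Let $X$ be a slit function.*

(i) *$|X'(0)|\le4NX(0)$, and $|X(t)-X(0)|\le16N|t|X(0)$ for $|t|\le1/(2N)$.*

(ii) *For $s\in[0,1]$ and $t\in\Omega$,* $\ |X(t)|\le16X(s)\Big(1+\dfrac{|t-s|^2}{\delta(t)\delta(s)}\Big)^2$.

(iii) *For $0\le s\le s'\le1$,* $\ X(s')\le16X(s)\Big(\dfrac{1+Ns'}{1+Ns}\Big)^2$.

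**Proof.** Since $\operatorname{Re}\sqrt X>0$, one has $X=X(s)(1+\xi)^2/(1-\xi)^2$ with $\xi$ analytic, $|\xi|<1$ and $\xi(s)=0$. For $s=0$, the Schwarz lemma on $|t|<1/N$ gives $|\xi(t)|\le N|t|$, and (i) follows. The Schwarz–Pick lemma on $\Omega$ gives

$$\frac{1+|\xi(t)|}{1-|\xi(t)|}\le\frac4{1-|\xi(t)|^2}\le4\Big(1+\frac{|t-s|^2}{\delta(t)\delta(s)}\Big).$$

This proves (ii), and (iii) follows from $\delta(s)=s+1/N$. □

## 3. Convergence rate analysis

### 3.1. SCIB-ADMM with memory

Start from rest, that is, $\varpi^k=\varpi^0$ for $k\le0$. With $\triangle_\phi$ the Bregman distance of $\phi$, the iteration is

$$\begin{cases}
\bar u_i^k=u_i^k+\sum_{j\ge0}\sigma_{ij}\triangle u_i^{k-j},\\[2pt]
u_i^{k+1}=\arg\min_{u_i}\{\mathcal L_\beta(u_{[1,i-1]}^{k+1},u_i,u_{[i+1,l]}^k,v^k,w^k)+\triangle_{\phi_i}(u_i,\bar u_i^k)\},\quad i=1,\dots,l,\\[2pt]
w^{k+1/2}=w^k-\tau\beta(Pu^{k+1}+v^k-r),\\[2pt]
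v^{k+1}=\arg\min_v\{\mathcal L_\beta(u^{k+1},v,w^{k+1/2})+\triangle_\varphi(v,v^k)-\sum_{j\ge0}\rho_j\langle v,\triangle v^{k-j}\rangle\},\\[2pt]
w^{k+1}=w^{k+1/2}-\eta\beta(Pu^{k+1}+v^{k+1}-r).
\end{cases}\tag{3.1}$$

Here $u_{[i,j]}=(u_i,\dots,u_j)$. The method of [15] is the case $\sigma_{ij}=\rho_j=0$ for $j\ge1$.

**Assumption 3.1.** *A number $T\ge1$ is fixed. The parameters may depend on $l,\mu,L_g,p$, but not on the individual problem, and satisfy:*

(i) *$\beta>0$, $|\tau|\le T$, $|\eta|\le T$ and $\theta:=\tau+\eta>0$;*

(ii) *$\phi_i(u_i)=\frac{a_i}2\|u_i\|^2-\frac{b_i}2\|P_iu_i\|^2$ with $0\le b_ip^2\le a_i$, and $\varphi(v)=\frac{a_0}2\|v\|^2$ with $a_0\ge0$.*

*The coefficients $\sigma_{ij}$ and $\rho_j$ are arbitrary real numbers.*

The kernels in the experiments of [15] have the form (ii). Every fixed pair $(\tau,\eta)$ admitted there satisfies (i) for some $T$.

**Definition 3.1.** Let $\sigma_i(\zeta)=\sum_j\sigma_{ij}\zeta^j$, and let $M,d\ge1$.

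(i) The inertia is *$M$-step* if every $\sigma_i$ is a polynomial of degree less than $M$.

(ii) It has *order $d$* if there is one real polynomial $q$, with $q(0)=1$ and $\deg q\le d$, such that every $q\sigma_i$ is a polynomial of degree less than $d$.

Neither notion restricts the $\rho_j$.

**Remark 3.1.** Inertia of order $d$ can be run with $d$ auxiliary vectors per block. For $d=1$ it reads

$$\bar u_i^k=u_i^k+\sigma_{i0}(u_i^k-u_i^{k-1})+q_1(\bar u_i^{k-1}-u_i^{k-1}).$$

Only the last term is absent from [15].

Rescaling the objective and $u$ preserves $\kappa$, Assumption 3.1 and Definition 3.1. Hence, from now on,

$$L_g=1,\qquad p^2=3,\qquad \mu=3/\kappa\le1 .$$

### 3.2. Upper bounds

Choose weights $\lambda_n\ge0$ with $a=\sum_{n\ge1}\lambda_n\in[6\beta,\infty)$, and set

$$\tau=0,\quad\eta=1,\quad a_0=\rho_j=0,\quad a_i=a,\quad b_i\in[0,\beta],\quad \bar u^k=\frac1a\sum_{n\ge1}\lambda_nu^{k+1-n}.\tag{3.2}$$

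This corresponds to $\sigma_{ij}=-a^{-1}\sum_{n\ge j+2}\lambda_n$, so the inertial coefficients are nonpositive. With $b_i=\beta$, each $u_i$-subproblem is a proximal step on $f_i$. Put $\nu=3l+9$.

**Lemma 3.1.** *Let $N=4/\beta\ge1$. Suppose that*

$$\sum_n\lambda_n\operatorname{Re}(1-\zeta^n)+\frac\mu2\ge2\beta\nu|1-\zeta|\quad\text{for all }|\zeta|=1,\tag{3.3}$$

$$\sum_n\lambda_n\big((1+1/N)^n-1\big)+\frac{\beta\nu}N\le\frac\mu2.\tag{3.4}$$

*Then the method (3.1)–(3.2) has time constant $N$.*

**Proof.** Let $L=\operatorname{tril}(P^{\rm T}P)$ and $\Phi=\operatorname{diag}(aI-b_iP_i^{\rm T}P_i)$. Then $\|L\|\le3l$ and $\frac a2I\preceq\Phi\preceq aI$. For $k\ge1$, the optimality conditions give $w^k=\nabla g(v^k)$, $v^k=r-Pu^k-\triangle w^k/\beta$ and

$$P^{\rm T}(w^k+\triangle w^k)-\beta L\triangle u^{k+1}-\Phi(u^{k+1}-\bar u^k)\in\prod_i\partial f_i(u_i^{k+1}).$$

Put $x^k=u^{k+1}-u^*$ and $y^k=w^k-w^*$. Adding the strong monotonicity inequalities of the $\partial f_i$ and the cocoercivity inequality of $\nabla g$, one has

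$$\mu\|x^k\|^2+\|y^k\|^2+\big\langle x^k,\Phi(u^{k+1}-\bar u^k)+\beta L\triangle x^k-P^{\rm T}\triangle y^k\big\rangle+\big\langle y^k,\tfrac1\beta\triangle y^k-P\triangle x^k\big\rangle\le0.\tag{3.5}$$

Fix $m$. Let $z^k=(x^k,y^k)$ for $1\le k\le m$, and $z^k=0$ otherwise. Then (3.5) reads $\langle z^k,(\mathcal Hz)^k\rangle\le\langle z^k,o^k\rangle$, where $\mathcal H$ is the causal convolution with symbol

$$\mathcal H(\zeta)=\begin{pmatrix}\mu I+\psi\Phi+\beta tL&-tP^{\rm T}\\-tP&(1+t/\beta)I\end{pmatrix},\qquad t=1-\zeta,\quad\psi=\frac1a\sum_n\lambda_n(1-\zeta^n).$$

The vector $o^k$ collects the terms with nonpositive indices. It is independent of $m$ and is $O(\sum_{n\ge k}\lambda_n)$. By (3.4), $\sum_k(1+1/N)^k\|o^k\|<\infty$.

Let $\zeta=(1+1/N)\zeta_0$ with $|\zeta_0|=1$. For a complex vector $z=(x,y)$,

$$\operatorname{Re}z^*\mathcal Hz=\mu\|x\|^2+\|y\|^2+\operatorname{Re}\psi\;x^*\Phi x+\beta\operatorname{Re}(t\,x^*Lx)+\operatorname{Re}t\,\Big(\frac{\|y-\beta Px\|^2}\beta-\beta\|Px\|^2\Big).$$

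Since $\operatorname{Re}t\ge-1/N$ and $|t|\ge1/N$, this is at least

$$\tfrac12\|y\|^2+(\mu-\beta\nu|t|)\|x\|^2+\operatorname{Re}\psi\;x^*\Phi x.$$

Moreover, $|t|\le|1-\zeta_0|+1/N$ and $\operatorname{Re}(1-\zeta^n)\ge\operatorname{Re}(1-\zeta_0^n)-((1+1/N)^n-1)$. The bounds on $\Phi$, (3.3) and (3.4) therefore give $\operatorname{Re}z^*\mathcal Hz\ge\frac\mu4\|z\|^2$.

Multiply (3.5) by $(1+1/N)^{2k}$ and sum. Parseval's identity yields

$$\frac\mu4\sum_{k=1}^m(1+1/N)^{2k}\|z^k\|^2\le\sum_{k=1}^m(1+1/N)^{2k}\|z^k\|\|o^k\|.$$

By the Cauchy–Schwarz inequality, the left side is bounded independently of $m$. Thus $u^k$ and $w^k$ converge at the stated rate, and so does $v^k$. □

**Theorem 3.1.** *Let $l\ge1$ and $\kappa\ge3$. Parameters of the form (3.2) give the following time constants.*

(i) *With inertia of order $d$: $N\le C_{l,d}\,\kappa^{(2d+2)/(4d+3)}$.*

(ii) *With inertia of order at most $C_l\ln\kappa$: $N\le C_l\sqrt{\kappa\ln\kappa}$.*

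(iii) *With $M$-step inertia: $N\le C_l\big((\kappa^2/M)^{1/3}+\sqrt{\kappa\ln\kappa}\big)$.*

**Proof.** (i) Choose $R\ge2$ with

$$9(d+1)\nu R^{-4d-3}\le\mu.\tag{3.6}$$

Set $\omega_j=R^{-2j}$, $\beta=R^{-2d-2}$ and

$$\lambda_n=8\beta\nu R\sum_{j=0}^d\omega_j^2(1-\omega_j)^{n-1}\qquad(0^0=1).$$

The centre is then a convex combination of $u^k$ and $d$ exponential averages. The inertia has order $d$, with $q=\prod_{j=1}^d(1-(1-\omega_j)\zeta)$. With $t=1-\zeta$,

$$\sum_n\lambda_n(1-\zeta^n)=8\beta\nu R\sum_{j=0}^d\frac{\omega_jt}{\omega_j+(1-\omega_j)t}.\tag{3.7}$$

For $|\zeta|=1$ and $s=|t|>0$, the $j$th fraction has real part

$$\frac{\omega_j(1-\omega_j/2)s^2}{\omega_j^2+(1-\omega_j)s^2}\ge\frac s4\min\Big\{\frac s{\omega_j},\frac{\omega_j}s\Big\}.$$

If $s\ge R\beta$, some $\omega_j$ is within a factor $R$ of $s$, which gives (3.3). If $s<R\beta$, then $2\beta\nu s\le\mu/2$ by (3.6).

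Since $1/N\le\omega_d/2$, formula (3.7) is valid at $t=-1/N$. It bounds the left side of (3.4) by $4(d+1)\nu R\beta^2+\nu\beta^2/4\le\mu/2$. Lemma 3.1 gives $N=4R^{2d+2}$, and the least admissible $R$ proves (i).

(ii) Take $R=2$ and the least $d$ satisfying (3.6). Then $1\le d\le C_l\ln\kappa$ and $2^{4d-1}<9d\nu/\mu$. Hence $N=2^{2d+4}\le C_l\sqrt{\kappa\ln\kappa}$.

(iii) One may assume $M\le\sqrt\kappa$, since fewer steps can be used. For $\beta\le1/M$, set $H=(M\beta)^{-1/2}$ and

$$\lambda_n=30\nu\beta\,(n^{-2}+HM^{-2})\quad(n\le M),\qquad\lambda_n=0\quad(n>M).$$

By symmetry, it suffices to check (3.3) at $\zeta=e^{\mathrm i\omega}$ with $0<\omega\le\pi$. Use $1-\cos n\omega\ge2n^2\omega^2/\pi^2$ for $n\le\pi/\omega$.

If $\omega\ge\pi/M$, the sum in (3.3) is at least $30\nu\beta\omega/\pi$. If $\omega\le\pi/M$, it is at least $2\nu\beta HM\omega^2$, which suffices when $\omega\ge1/(HM)=H\beta$. For $\omega<H\beta$, (3.3) holds provided $4\nu H\beta^2\le\mu$.

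Finally, $(1+1/N)^n-1\le2n/N$ for $n\le M$. Thus (3.3) and (3.4) both follow from $31\nu\beta^2(1+\ln M+H)\le\mu$. This holds when $1/\beta$ is a large multiple, depending on $l$, of $(\kappa^2/M)^{1/3}+\sqrt{\kappa\ln\kappa}$. □

## 4. Lower bounds

Throughout this section, $l\ge3$, Assumption 3.1 holds, and (3.1) has time constant $N$. Positive constants $c,C$ and those in $O(\cdot)$ depend only on $T$, unless stated otherwise.

The argument attaches an analytic function $Y_i$ to each block. One-block problems show that $Y_i$ can have almost no positive phase. Three-block problems show that some $Y_i$ must stay away from the positive axis at every intermediate frequency. The lower bounds measure the cost of maintaining this negative phase over many scales.

### 4.1. Quadratic test problems

Identify $\mathbb R^2$ with $\mathbb C$. A *test problem* has $u_i\in\mathbb C$, $v\in\mathbb C^3$, $P_i\in\mathbb C^3$, $r=0$ and

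$$f_i=\tfrac{\mu_i}2|u_i|^2\ \ (\mu_i\ge\mu),\qquad g=\tfrac\gamma2\|v\|^2\ \ (0\le\gamma\le1),\qquad A=P^*P\preceq3I.$$

It belongs to $\mathcal P$, its KKT point is $0$, and (3.1) is complex linear. Blocks not mentioned below have $P_i=0$.

With $t=1-\zeta$, define the formal power series in $\zeta$

$$\psi_i=t(1-\zeta\sigma_i(\zeta)),\qquad X_i=\mu+(a_i-b_i)\psi_i,\qquad E_\gamma=\gamma+t\Big(a_0-\zeta\sum_j\rho_j\zeta^j\Big),$$

$$D_\gamma=tE_\gamma+\beta(\theta+(1-\theta)t),\qquad h_\gamma=\beta(1-t)\frac{(\theta+t)E_\gamma-\tau\eta\beta t}{D_\gamma},\qquad\tilde h_\gamma=h_\gamma+\beta t.$$

Their continuations will be regarded as functions of $t$.

**Lemma 4.1.** *The series $a_i\psi_i$, $1/D_\gamma$ and $h_\gamma$ define analytic functions on $\Omega$, and $E_\gamma$ defines a meromorphic one. One has $X_i(0)=\mu$, $D_\gamma(0)=\beta\theta$ and $h_\gamma(0)=\gamma$. For every test problem,*

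$$Z(t)=\operatorname{diag}\big(\mu_i+(a_i-b_iA_{ii})\psi_i\big)+\beta t\operatorname{tril}A+h_\gamma A$$

*is invertible throughout $\Omega$. Moreover, $X_i+\lambda\tilde h_\gamma$ is a slit function for all $\lambda,\gamma\in[0,1]$.*

**Proof.** Let $\zeta$ act as the backward shift. After eliminating $w^{k+1/2}$, the iterates satisfy, at every index $k\ge1$,

$$\begin{aligned}
&\big(\mu_i+(a_i-b_iA_{ii})\psi_i\big)u_i+\beta t\textstyle\sum_{j\le i}A_{ij}u_j+\zeta P_i^*\big(\beta(Pu+v)-w\big)=0,\\
&E_\gamma v+(1-\eta)\beta(Pu+v)-w=0,\\
&tw+\beta\theta(Pu+v)-\tau\beta tv=0.
\end{aligned}$$

Write this as $\mathcal Z\varpi=0$. At indices $k\le0$ the left side equals $\mathcal K\varpi^0$ for a constant matrix $\mathcal K$. Since $\theta\ne0$, the equation $\mathcal K\varpi=0$ is the KKT system, so $\mathcal K$ is invertible. Taking differences gives the formal identity

$$\mathcal Z\sum_{k\ge1}\triangle\varpi^k\zeta^{k-1}=-\mathcal K\varpi^0 .$$

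For every $\varpi^0$, the series converges on $|\zeta|<1+1/N$ and equals $-\varpi^0$ at $\zeta=1$. Hence $\mathcal Z^{-1}$ is analytic on $\Omega$ and equals $\mathcal K^{-1}$ at $t=0$. Therefore $a_i\psi_i$ and $E_\gamma$ are meromorphic, with values $0$ and $\gamma$ at $t=0$.

Take $P=0$. The system decouples, and each coordinate of the $(v,w)$-part has determinant $D_\gamma$. Thus $1/D_\gamma$ and $1/(\mu_i+a_i\psi_i)$ are analytic. Since $\mu_i\ge\mu$ is arbitrary, $a_i\psi_i$ omits an unbounded ray and has no poles. The singularities of $h_\gamma$ at poles of $E_\gamma$ are removable.

For general $P$, eliminating $v$ and $w$ gives the Schur complement $Z$. Both $Z$ and its inverse, a block of $\mathcal Z^{-1}$, are analytic on $\Omega$.

Finally, let only $P_i$ be nonzero, with $A_{ii}=\alpha\in[0,1]$. Put $\chi=(a_i-b_i\alpha)/(a_i-b_i)\ge1$, with $\chi=1$ if $a_i=0$. By continuity, $\alpha$ can be chosen so that $\alpha/\chi=\lambda$. For $f\ge0$, take $\mu_i=\chi(\mu+f)$. Then $Z_{ii}=\chi(f+X_i+\lambda\tilde h_\gamma)$ has no zero, which proves the last claim. □

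Put $G=\mu N^2$, $s_0=\beta\theta$ and $Y_i(t)=X_i(t)/t$. For $0<s\le1$, let

$$S(s)=\beta+\max_{i\le3}Y_i(s).$$

Lemma 2.1 (iii) gives

$$S(s')\le16(s'/s)S(s)\qquad(s\le s'\le1).\tag{4.1}$$

**Lemma 4.2.** *One has $\beta\theta\ge1/(4N)$, $\ \beta\le C\mu N$, $\ G\ge c$ and, if $s_0\le1$, $\ S(s_0)\le CG\beta$.*

**Proof.** Since $D_\gamma=D_0+\gamma t$ has no zero for $0<\gamma\le1$, the function $1+t/D_0$ is a slit function. Its derivative at $0$ is $1/(\beta\theta)$, so Lemma 2.1 (i) gives the first bound.

Next let $P_1=P_2$ be a unit vector, and $\mu_1=\mu_2=\gamma=\mu$. The leading $2\times2$ block of $Z$ has determinant

$$X_1X_2+\tilde h_\mu(X_1+X_2+\beta t).$$

This is positive at $0$, hence on all of $\Omega\cap\mathbb R$. Apply Lemma 2.1 (i) to $X_1$, $X_2$ and $X_1+\tilde h_\mu$. At $t=-1/(100N)$, the values $X_1,X_2,\tilde h_\mu$ all lie in $[\mu/2,2\mu]$. Positivity gives $\beta/(100N)\le12\mu$.

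The first two bounds and $\theta\le2T$ imply $G\ge c$. Finally, Lemma 2.1 (iii) gives $X_i(s_0)\le16\mu(5Ns_0)^2$. □

A *test point* is a point $t=\omega e^{\mathrm i\alpha}\in\Omega$ with $0<\omega\le1$ and $\pi/2-\omega\le\alpha\le\pi/2$. Write

$$e(\omega)=\frac{\beta\theta}\omega+\frac\omega\theta,\qquad\arg Y_i=\operatorname{Arg}X_i-\operatorname{Arg}t .$$

**Lemma 4.3.** *At every test point the following hold.*

(i) *If $|X_i|\le\beta\theta/(2\omega)$, then $\arg Y_i\le Ce(\omega)$.*

(ii) $\displaystyle\sum_{i=1}^3\operatorname{dist}(Y_i,\mathbb R_+)+e(\omega)\Big(\beta+\sum_{i=1}^3|Y_i|\Big)\ge c\beta$.

**Proof.** Both claims are trivial unless $e=e(\omega)$ is small. Note that $\beta\le e^2$ and $\omega\le2Te$. Choose $\gamma\in\{0,1\}$ with $|E_\gamma(t)|\ge1/2$, allowing the value $\infty$. Then

$$h_\gamma=\frac{\beta\theta}t(1-t)\,\frac{1+t/\theta-\tau\eta\beta t/(\theta E_\gamma)}{1+\beta\theta/(tE_\gamma)+\beta(1-\theta)/E_\gamma}.$$

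Consequently,

$$t=\mathrm i\omega(1+O(e)),\qquad h_\gamma,\ \tilde h_\gamma=-\mathrm i\,\frac{\beta\theta}\omega(1+O(e)).\tag{4.2}$$

(i) Suppose $\operatorname{Arg}X_i\ge\operatorname{Arg}(-\tilde h_\gamma)$. Then $X_i=-f-\lambda\tilde h_\gamma$ with $f\ge0$ and $\lambda=\operatorname{Im}X_i/\operatorname{Im}(-\tilde h_\gamma)\in(0,1]$. This contradicts Lemma 4.1. Now (4.2) gives (i).

(ii) Put $\Sigma=\beta+\sum_{i\le3}|Y_i|$. Suppose the left side is at most $c_0\beta$, where $c_0$ is sufficiently small. A test problem with singular $Z(t)$ will be constructed.

Let $A^0$ be the Hermitian $3\times3$ matrix with unit diagonal and

$$A^0_{21}=A^0_{32}=A^0_{13}=(-1+\mathrm i)/2 .$$

Its eigenvalues are $0$ and $(3\pm\sqrt3)/2$. With $\mathbf 1=(1,1,1)^{\rm T}$, one has $A^0\mathbf 1=0$ and $\mathbf 1^*(\operatorname{tril}A^0)\mathbf 1=(3+\mathrm i)/2$.

For $y\in\mathbb C^3$ with $\sum y_j$ real, let $B(y)$ have zero diagonal and entries

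$$B(y)_{jk}=\tfrac12\operatorname{Re}(y_j+y_k-y_m)+\tfrac{\mathrm i}3\operatorname{Im}(y_j-y_k),\qquad\{j,k,m\}=\{1,2,3\}.$$

Then $B(y)$ is Hermitian and $B(y)\mathbf 1=y$. Seek data of the form

$$A=A^0+\frac{\omega^2}{\beta\theta}B(y),\qquad\mu_i=\mu+\omega x,\quad x\in\mathbb R.$$

By (4.2), the equation $Z(t)\mathbf 1/t=0$ becomes

$$y+\mathrm ix\mathbf 1+O\big(e(\|y\|+|x|)\big)=(Y_i)_{i\le3}+\beta(\operatorname{tril}A^0)\mathbf 1,$$

where the error term is real-linear in $(y,x)$. The map $(y,x)\mapsto y+\mathrm ix\mathbf 1$ is a real isomorphism onto $\mathbb C^3$. Hence there is a solution with $\|y\|+|x|\le C\Sigma$. Summing the components gives

$$\sum_jy_j+3\mathrm ix=\sum_{i\le3}Y_i+\frac{3+\mathrm i}2\beta+O(e\Sigma).$$

For small $c_0$, this implies $x>0$ and $\sum y_j\ge\Sigma/2$.

The perturbation $W=A-A^0$ thus satisfies $\mathbf 1^*W\mathbf 1\ge c\|W\|$ and $\|W\|\le Ce\Sigma/\beta\le Cc_0$. So $A$ is uniformly positive definite on $\mathbf 1^\perp$, and its Schur complement there is $\frac13\mathbf 1^*W\mathbf 1-O(\|W\|^2)>0$. Hence $0\prec A\preceq3I$. Taking $(P_1,P_2,P_3)=A^{1/2}$ contradicts Lemma 4.1. □

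### 4.2. Inertia with arbitrary memory

**Theorem 4.1.** *Let $l\ge3$ and $\kappa\ge\kappa_0(T)$. Under Assumption 3.1, every time constant of (3.1) satisfies $N\ge c\sqrt{\kappa\ln\kappa}$.*

**Proof.** It suffices to show $G\ge c\ln\kappa$, so assume $G\le\ln\kappa$. Lemma 4.2 gives

$$N\ge c\sqrt\kappa,\qquad \frac1{4N}\le s_0\le\frac{CG}N,\qquad\theta\ge\frac cG.$$

Put $s_1=\kappa^{1/12}/N$, $s_2=\kappa^{1/6}/N$ and $J=\ln(s_2/s_1)=\frac1{12}\ln\kappa$. For large $\kappa$, one has $s_0\le s_1$, $s_2\le\theta$, $s_2^2\le1/N$, and $e(\omega)\le1/J$ on $[s_1,s_2]$.

For $0<s\le s_2$ and $0\le\alpha\le\pi/2$, one has $\delta(se^{\mathrm i\alpha})\ge s\cos\alpha+1/(2N)$. Lemma 2.1 (ii), applied to $X_i$ and $1/X_i$, gives

$$c\cos^2\alpha\le\frac{|Y_i(se^{\mathrm i\alpha})|}{Y_i(s)}\le\frac C{\cos^2\alpha}.\tag{4.3}$$

For $\omega\le s_2$, it also gives

$$|X_i(\mathrm i\omega)|\le16\mu(1+2N^2\omega^2)^2\le C\kappa^{-1/3}\le\frac{\beta\theta}{2\omega}.$$

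Hence Lemma 4.3 (i) applies, and

$$\arg Y_i(\mathrm i\omega)\le Ce(\omega)\qquad(s_0\le\omega\le s_2).\tag{4.4}$$

Let $U(s)=\frac2\pi\int_0^{\pi/2}\ln|Y_i(se^{\mathrm i\alpha})|\,d\alpha$. By (4.3), $|U(s)-\ln Y_i(s)|\le C$. The Cauchy–Riemann equations give $sU'(s)=\frac2\pi\arg Y_i(\mathrm is)$. Since $\int_{s_0}^{s_2}e(s)\,ds/s\le2$, it follows from (4.4) and Lemma 4.2 that

$$Y_i(s)\le CY_i(s_0)\le CG\beta\qquad(s_0\le s\le s_2,\ i\le3).\tag{4.5}$$

Now set $V_i=Y_i^{1/4}$, using the branch $\arg Y_i$, and $V_0=(G\beta)^{1/4}$. Apply Cauchy's theorem to $V_i(t)/t$ on the part of the annulus $s_1\le|t|\le s_2$ in the first quadrant. By (4.3) and (4.5), the two arcs contribute $O(V_0)$, because $(\cos\alpha)^{-1/2}$ is integrable. Thus

$$\int_{s_1}^{s_2}V_i(\mathrm i\omega)\frac{d\omega}\omega=\int_{s_1}^{s_2}V_i(s)\frac{ds}s+O(V_0).$$

The integral on the right is real and at most $CV_0J$. On the imaginary segment, $-3\pi/8<\arg V_i\le C/J$. Hence $|V_i|\le3\operatorname{Re}V_i$ and $\operatorname{Im}V_i\le C|V_i|/J$ there. Taking real parts and then imaginary parts gives

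$$\int_{s_1}^{s_2}|V_i(\mathrm i\omega)|\frac{d\omega}\omega\le CV_0J,\qquad\int_{s_1}^{s_2}|\operatorname{Im}V_i(\mathrm i\omega)|\frac{d\omega}\omega\le CV_0.\tag{4.6}$$

On the same segment, $\operatorname{dist}(Y_i,\mathbb R_+)\le|Y_i||\arg Y_i|\le2\pi|V_i|^3|\operatorname{Im}V_i|$. For large $J$, Lemma 4.3 (ii) therefore implies

$$\beta^{1/4}\le C\sum_{i=1}^3|V_i|^{3/4}\big(|\operatorname{Im}V_i|+|V_i|/J\big)^{1/4}.$$

Integrate against $d\omega/\omega$. Hölder's inequality and (4.6) give $\beta^{1/4}J\le CV_0J^{3/4}$, that is, $J\le CG$. □

### 4.3. Inertia with finite memory

In this subsection the $X_i$ are real rational functions. Call a radius $s\in(0,1]$ *$K$-regular* if $|X_i(t)|\le KX_i(s)$ for all $|t|=s$ and $i\le3$. For inertia of order $d$, the *nodes* are the moduli of the at most $d$ roots of $t\mapsto q(1-t)$.

**Lemma 4.4.** (i) *For inertia of order $d$, a radius $s\le1$ is $3^{2d+1}$-regular if $(s/2,2s)$ contains no node.*

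(ii) *For $M$-step inertia, every $s\le1/(4M)$ is $K$-regular with an absolute constant $K$.*

**Proof.** (i) The function $X_i$ has at most $d+1$ zeros and $d$ finite poles. Let $|t|=s$. A zero $z$ lies outside $\Omega$, so $|s-z|\ge s$ and $|t-z|\le3|s-z|$. A pole $z$ has $|z|\notin(s/2,2s)$, so $|s-z|\le3|t-z|$. Multiplying these bounds proves (i).

(ii) Here $X_i$ is a polynomial of degree at most $M+1$. On $|1-t|=1-s$, one has $\delta(t)\ge s$ and $|t-2s|\ge s$. Lemma 2.1 (ii) gives $|X_i(t)|\le400X_i(s)|t-2s|^4/s^4$ there.

Apply the maximum principle to $X_i(t)(1-t)^{-M-1}(t-2s)^{-4}$ on $|1-t|\ge1-s$. For $|t|=s$, it gives

$$|X_i(t)|\le400\cdot81\Big(\frac{1+s}{1-s}\Big)^{M+1}X_i(s).\qquad\square$$

Put $s_*=\theta/(2T)\le\min\{1,\theta\}$. The next lemma shows that a wide range of scales without poles forces $S$ to be large.

**Lemma 4.5.** *Let $s_0\le s_1\le s_2\le s_*$. Suppose that $s_1,s_2$ are $K$-regular and that $X_1,X_2,X_3$ have no pole in $s_1\le|t|\le s_2$. With constants depending on $K$ and $T$:*

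(i) *if $S(s_1)s_2^2\le\beta\theta$, then $S(s_2)\le CS(s_1)$;*

(ii) *$S(s_1)\ge c\beta\sqrt{s_2/s_1}$.*

**Proof.** Write $S=S(s_1)$, $\varepsilon=\sqrt{s_1/s_2}$ and $\omega=\sqrt{s_1s_2}$. Then $e(\omega)\le2\varepsilon$. By (4.1) and $S\ge\beta$, both claims are trivial unless $\varepsilon$ is small. For (ii), one may also assume that $\varepsilon S/\beta$ is small. In either case,

$$\varepsilon Ss_2^2/(\beta\theta)\ \text{ is as small as desired.}\tag{4.7}$$

Fix $i\le3$ and expand $X_i=\sum_{j\in\mathbb Z}x_jt^j$ in the annulus. The $x_j$ are real, and Cauchy's estimates give

$$|x_j|\le K\min\{Ss_1^{1-j},\ X_i(s_2)s_2^{-j}\}.$$

For $2s_1\le|t|\le s_2/2$, therefore,

$$X_i(t)=x_1t+x_2t^2+O\big(Ss_1+X_i(s_2)|t|^3/s_2^3\big).\tag{4.8}$$

Lemma 2.1 (iii) gives $X_i(\xi s_2)\ge\xi^2X_i(s_2)/16$ for $0<\xi<1$. Use (4.8) at $t=\xi s_2$, with a constant $\xi$ small enough to absorb the cubic term. This yields

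$$0<cX_i(s_2)\le CSs_2+x_2s_2^2.\tag{4.9}$$

Put $m=x_2\omega$. Then $-C\varepsilon S\le m\le KS/\varepsilon$, and (4.8)–(4.9) give

$$Y_i(t)=x_1+mt/\omega+O\big(\varepsilon(S+|m|)\big)\qquad(\omega/4\le|t|\le\omega).\tag{4.10}$$

Let $t_0=\omega e^{\mathrm i\alpha_0}$, where $\alpha_0=\arccos(\omega/2)$. This is a test point, and the arc from $\omega$ to $t_0$ lies in $\Omega$. By (4.10), $|X_i(t_0)|\le CSs_2$. So (4.7) and Lemma 4.3 (i) give

$$\arg Y_i(t_0)\le C\varepsilon.\tag{4.11}$$

Suppose that $m\ge\Lambda\varepsilon S$ for a large constant $\Lambda$. The error in (4.10) is then at most $m/20$. Since $Y_i(\omega/4)>0$, one has $x_1\ge-m/3$. Along the arc, $x_1+me^{\mathrm i\alpha}$ thus has modulus at least $2m/3$ and argument in $[0,2\pi/3]$.

It follows that $Y_i$ avoids $(-\infty,0]$ on the arc, so the continuous branch $\arg Y_i$ is the principal one. Since $\operatorname{Im}Y_i(t_0)\ge m/2$,

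$$\arg Y_i(t_0)\ge\frac{m}{2KS+4m}\ge\min\Big\{\frac18,\frac{\Lambda\varepsilon}{4K}\Big\}.$$

This contradicts (4.11) when $\Lambda$ is large and $\varepsilon$ is small.

Hence $|m|\le C\varepsilon S$, that is, $|x_2|\le CS/s_2$. Now (4.9) proves (i). Also, (4.10) gives $Y_i(t_0)=Y_i(\omega)+O(\varepsilon S)$ and $|Y_i(t_0)|\le CS$ for each $i\le3$. Since $Y_i(\omega)>0$, Lemma 4.3 (ii) yields $\varepsilon S\ge c\beta$. □

**Theorem 4.2.** *Let $l\ge3$ and let Assumption 3.1 hold. Every time constant $N$ of (3.1) satisfies the following.*

(i) *For inertia of order $d$ and $\kappa\ge\kappa_0(T,d)$: $\ N\ge c_{T,d}\,\kappa^{(2d+2)/(4d+3)}$.*

(ii) *For $M$-step inertia and $\kappa\ge\kappa_0(T)$: $\ N\ge c_T\big((\kappa^2/M)^{1/3}+\sqrt{\kappa\ln\kappa}\big)$.*

**Proof.** Let $K$ be given by Lemma 4.4. Constants may depend on $d$ in (i), but never on $M$. One may assume $N\le\kappa^{2/3}$. By Lemma 4.2, both $\beta$ and $G\beta^2$ are then $O(\kappa^{-1/3})$.

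First, there is a constant $R\ge2$ with the following property. If $s_0$ and $Rs_0$ are $K$-regular and $X_1,X_2,X_3$ have no pole in $|t|\le Rs_0$, then

$$S(s_0)\le C\mu N.\tag{4.12}$$

Indeed, for fixed $R$ and large $\kappa$, one has $4Rs_0\le s_*$ and $S(s_0)(Rs_0)^2\le\beta\theta$. Lemma 4.5 (i) gives $|X_i|\le CS(s_0)Rs_0$ on $|t|=Rs_0$, with $C$ independent of $R$. By Cauchy's estimates and Lemma 2.1 (i),

$$X_i(s_0)\le\mu+4\mu Ns_0+CS(s_0)s_0/R .$$

Hence $S(s_0)\le\beta+8\mu N+CS(s_0)/R$, and a large $R$ gives (4.12).

(i) Let $H=S(s_0)/\beta\ge1$, and let $n$ be the number of nodes greater than $2Rs_0$. It will be shown that

$$1/\beta\le CH^{2n+2}.\tag{4.13}$$

For each node $s$, remove $(s/2,2s)$ from $[4Rs_0,s_*]$. At most $n+1$ closed intervals remain, and Lemma 4.5 applies to each. The product of their endpoint ratios is at least $4^{-n}s_*/(4Rs_0)\ge c/\beta$.

Suppose that one of them, $[s_1,s_2]$, has ratio greater than $\Lambda H^2$. Then $s_1\le\theta/(\Lambda H^2)$. Move upward from $s_0$ to $s_1$, using (4.1) on $[s_0,4Rs_0]$ and on removed intervals, and Lemma 4.5 (i) on retained intervals. By induction over these at most $2d+2$ pieces, $S\le C_1\beta H$ at every endpoint, with $C_1$ independent of $\Lambda$. The hypothesis of Lemma 4.5 (i) holds at each step once $\Lambda$ is large, because then $C_1\beta Hs_1^2\le\beta\theta$.

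Lemma 4.5 (ii) now gives $s_2/s_1\le(C_1H/c)^2$, a contradiction for large $\Lambda$. So every ratio is $O(H^2)$, and (4.13) follows. There are two cases.

- If no node is at most $2Rs_0$, then $n\le d$, and (4.12) gives $H\le C\mu N/\beta$. Hence $\beta^{2d+1}\le C(\mu N)^{2d+2}$, while $\beta\ge c/N$.
- Otherwise $n\le d-1$, and Lemma 4.2 gives $H\le CG$ and $N/G\le C/\beta$. Hence $N\le CG^{2d+1}\le CG^{2d+2}$.

In both cases $\mu^{2d+2}N^{4d+3}\ge c$, which proves (i).

(ii) Let $s_2=s_*/(4M)$. If $s_2\ge Rs_0$, then (4.12) and Lemma 4.5 (ii) on $[s_0,s_2]$ give $\mu N\ge c\sqrt{\beta/M}$. If $s_2<Rs_0$, then $\beta M\ge c$, and the same inequality follows from $\beta\le C\mu N$. Since $\beta\ge c/N$, one has $N^3\ge c\kappa^2/M$. Theorem 4.1 supplies the second term. □

**Remark 4.1.** In the original units, Lemma 4.2 gives $N\ge c\kappa\beta/L_g$. A penalty of at least $L_g$, as is customary in nonconvex analyses, therefore forces order $\kappa$ for every inertial rule considered here.

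## 5. Conclusion

For $l\ge3$ strongly convex blocks and under Assumption 3.1, Theorems 3.1, 4.1 and 4.2 determine the best worst-case rate of the SCIB-ADMM at each level of memory, up to constants. A common recursion of order $d$ gives the exponent $(2d+2)/(4d+3)$. About $\ln\kappa$ stored averages reach $\sqrt{\kappa\ln\kappa}$, and further memory gains at most a constant factor. All these rates are attained with nonpositive inertial coefficients and a single multiplier update.

The lower bounds do not cover $l=2$, time-varying parameters, relaxation factors that grow with $\kappa$, or kernels outside Assumption 3.1 (ii). The order-$d$ bound also requires the denominator $q$ to be shared by the blocks, whereas the other two lower bounds allow unrelated rules in different blocks.
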